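\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{A Short Convergence Proof for\\ Trust-Region Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that TrustVI, the stochastic trust-region algorithm of Regier, Jordan, and McAuliffe, drives the gradient of the variational objective to zero almost surely. The usual proof for such methods combines two martingale arguments with a count of upcrossings. Ours replaces all three by one linear recursion, and shows that the squared gradient norms are even summable. The published theorem is false as printed, so two corrections are needed. We remove a circularity from its hypotheses, and we impose one inequality on the tuning parameters. That inequality is necessary up to a factor of two. We assume nothing further about the objective or the noise.
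\end{abstract}

\section{Introduction}

Black-box variational inference maximizes a nonconvex function that can be evaluated only by sampling. Regier, Jordan, and McAuliffe~\cite{regier} designed TrustVI for this task. It proposes steps from a random quadratic model and tests each on a fresh sample. Their main theorem asserts that the gradients at the iterates tend to zero almost surely.

This article derives that conclusion from a recursion. When the trust region is small relative to the gradient, it probably expands, while the gradient barely moves. A suitable ratio of powers of the two therefore contracts in expectation. At any other iteration, the ratio is at most a constant times the squared radius. Since the squared radii are summable, so are the squared gradient norms. The proof uses no stopping time, subsequence, or martingale limit theorem. Hoeffding's inequality is its only probabilistic tool beyond taking expectations.

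We do not prove the printed statement verbatim, because it has counterexamples, one of them with a standard normal posterior. Two things go wrong. First, the threshold that activates the conditions on the quadratic model depends on the model, so a poor model can exempt itself. Second, the parameter $\alpha$ in the sample-size rule is given too wide a range. With the threshold corrected, our theorem covers the original algorithm for an explicit interval of $\alpha$ and all values of the other parameters. It covers every $\alpha$ if one constant in the acceptance test is raised.

The proof in~\cite{regier} uses a submartingale to find a subsequence of vanishing gradients. It then infers the full limit from the fact that the radii tend to zero. That inference needs more, since vanishing steps can still add up to an infinite distance. The standard complete argument is due to Bandeira, Scheinberg, and Vicente~\cite[Section~4]{bandeira}. Given analogues of our two lemmas, it has three further stages: a random walk yields the subsequence, a second submartingale shows that the radii are summable over iterations with large gradient, and an upcrossing argument excludes oscillation. STORM~\cite{chen} and the recent analysis of Dzahini, Shashaani, and Cartis~\cite{dzahini} follow this plan. Our recursion replaces these three stages. A pathwise alternative~\cite{shashaani} needs summable failure probabilities, which TrustVI does not assume.

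Our argument has several sources. The penalized objective in Lemma~\ref{lemma:radii} comes from~\cite{chen,regier}. Rinaldi, Vicente, and Zeffiro~\cite[Theorem~3.1]{rinaldi} prove a similar lemma under a parameter restriction like ours. Lemma~\ref{lemma:expand} and both uses of Hoeffding's inequality follow~\cite{regier}, although we replace its Lagrange-multiplier analysis by a comparison with one feasible step. The closest precedent for the recursion is~\cite[Lemma~2.2]{dzahini}, which bounds sampling costs through a contraction for an inverse power of the radius. There the radius is compared with a fixed tolerance, up to a stopping time. Potentials that penalize a relatively small step size are also familiar from evolution strategies~\cite{auger,akimoto}, and a potential containing the gradient norm appears in~\cite{paquette}. Our contribution is to compare the radius with the current gradient, using exponents that make the error term summable over the whole run.

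\section{Background}

Given a joint density $p(x,z)$ and approximating distributions $q_\omega$, variational inference maximizes the evidence lower bound (ELBO)
\begin{align}
\cL(\omega) \triangleq \E_{q_\omega}\{\log p(x,z) - \log q_\omega(z)\}.
\end{align}
Writing $z$ as a function of $\omega$ and a noise variable $e$ with a fixed law turns the integrand into an unbiased estimate $\hat\cL(\omega;e)$. Its derivatives supply stochastic gradients, and the differences $\hat\cL(\omega+s;e)-\hat\cL(\omega;e)$ estimate the value of a step $s$. As in~\cite{regier}, the analysis uses these estimates only through the conditions stated next.

\section{TrustVI}

Algorithm~\ref{alg} restates TrustVI, and Table~\ref{params} gives its parameters. We have given the constant in the acceptance test its own name, $\mu$. The algorithm of~\cite{regier} is the case $\mu=\lambda$.

\begin{condition}\label{cond:L}
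The function $\cL:\mathbb R^D\to\mathbb R$ is twice differentiable, $\sup\cL<\infty$, and $\nabla\cL$ is $L$-Lipschitz for some $L>0$.
\end{condition}

\begin{algorithm}[t]
\caption{TrustVI}\label{alg}
\begin{algorithmic}
\REQUIRE Fixed $\omega_0\in\mathbb R^D$ and $\delta_0\in(0,\delta_{\max}]$.
\FOR{$k=0,1,2,\ldots$}
  \STATE Obtain a vector $g_k$ and a symmetric matrix $H_k$.
  \STATE Let $s_k$ maximize $g_k^\intercal s+\frac12 s^\intercal H_k s$ over $\|s\|\le\delta_k$, and let $m_k'$ be the maximum.
  \STATE If $\eta m_k'\ge\mu\delta_k^2$, \emph{test} the step: draw $\ell_{k1}',\ldots,\ell_{kN_k}'$ and let $\ell_k'$ be their average.
  \IF{the step was tested and $\ell_k'\ge\eta m_k'$}
    \STATE \emph{Accept:} $\omega_{k+1}\leftarrow\omega_k+s_k$ and $\delta_{k+1}\leftarrow\min(\gamma\delta_k,\delta_{\max})$.
  \ELSE
    \STATE \emph{Reject:} $\omega_{k+1}\leftarrow\omega_k$ and $\delta_{k+1}\leftarrow\delta_k/\gamma$.
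  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering
\caption{Parameters. Apart from $\mu$, the ranges are those of~\cite{regier}.}\label{params}
\vspace{4pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{ll}
\hline
\textbf{role} & \textbf{ranges}\\
\hline
acceptance & $0<\eta\le1/2$, \quad $0<\lambda\le\mu$\\
radius & $\gamma>1$, \quad $0<\delta_{\max}<\infty$, \quad $0<\delta^-\le\infty$\\
model accuracy & $\nu_1,\nu_3>0$, \quad $\nu_1+\nu_3<1-\eta$, \quad $0<\nu_2<1$, \quad $0\le\kappa_H<\infty$\\
probabilities & $\zeta_0,\zeta_1\in(0,1)$, \quad $\zeta_0\zeta_1>1/2$\\
sample size & $\alpha>\lambda/(1-\gamma^{-2})$\\
\hline
\end{tabular}
\end{table}

\subsection{Notation}

Write $\cL_k\triangleq\cL(\omega_k)$ and $\nabla\cL_k\triangleq\nabla\cL(\omega_k)$. The true value of the proposed step is $\cL_k'\triangleq\cL(\omega_k+s_k)-\cL_k$. The $\sigma$-algebra $\cM_k^-$ records everything before iteration $k$. The $\sigma$-algebra $\cM_k^+$ also records everything in iteration $k$ that precedes drawing the test sample. Some requirements apply only when the radius is at most
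\begin{align}
\delta_k^-\triangleq\min\left(\delta^-,\ \frac{\nu_2\nu_3\|\nabla\cL_k\|}{\nu_2L+\nu_2\eta\kappa_H+8\kappa_H}\right).\label{threshold}
\end{align}
In~\cite{regier} this minimum has a third entry, $\sqrt{\eta m_k'/\lambda}$, which is unknown until the model has been drawn. Deleting it is our first correction (Section~\ref{circular}).

\subsection{Proposing a step}

Call $g_k$ \emph{good} if
\begin{align}
g_k^\intercal\nabla\cL_k\ge(\nu_1+\nu_3)\|\nabla\cL_k\|\|g_k\|+\eta\|g_k\|^2
\quad\text{and}\quad
\|g_k\|\ge\nu_2\|\nabla\cL_k\|.\label{good}
\end{align}

\begin{condition}\label{cond:g}
On the event $\delta_k\le\delta_k^-$, we have $\Prob(g_k\text{ is good}\mid\cM_k^-)\ge\zeta_0$.
\end{condition}

\begin{condition}\label{cond:H}
On the event $\delta_k\le\delta_k^-$, the spectral norm of $H_k$ is almost surely at most $\kappa_H$.
\end{condition}

\subsection{Assessing the proposed step}

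\begin{condition}\label{cond:l}
Given $\cM_k^+$, the $\ell_{ki}'$ are iid with mean $\cL_k'$, and are subgaussian with a known finite parameter $\sigma_k$. That is, $\E[e^{v(\ell_{ki}'-\cL_k')}\mid\cM_k^+]\le e^{v^2\sigma_k^2/2}$ for all real $v$.
\end{condition}

Hoeffding's inequality then says that, for $t>0$ and either sign,
\begin{align}
\Prob\left(\pm(\ell_k'-\cL_k')\ge t\mid\cM_k^+\right)\le\exp\left\{-\frac{N_kt^2}{2\sigma_k^2}\right\},\label{hoeffding}
\end{align}
where the right side is zero if $\sigma_k=0$.

\subsubsection{Choosing the sample size}

Define the positive constants
\begin{align}
\tau_1\triangleq\alpha(1-\gamma^{-2})-\lambda
\quad\text{and}\quad
\tau_2\triangleq\alpha(\gamma^2-\gamma^{-2})=(\gamma^2+1)(\tau_1+\lambda).\label{taus}
\end{align}
For a tested step, $N_k$ is any $\cM_k^+$-measurable positive integer that obeys the two rules of~\cite{regier}:
\begin{align}
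N_k&\ge\frac{2\sigma_k^2}{(\eta m_k'+y)^2}\log\frac{\tau_2\delta_k^2+y}{\tau_1\delta_k^2}
&&\text{for all } y>\max\left(-\frac{\eta m_k'}{2},-\tau_2\delta_k^2\right),\label{N1}\\
N_k&\ge\frac{-2\sigma_k^2\log(1-\zeta_1)}{\nu_1^2\|\nabla\cL_k\|^2\delta_k^2}
&&\text{if }\delta_k\le\delta_k^-.\label{N2}
\end{align}
Our second correction is a relation among the parameters.

\begin{condition}\label{cond:mu}
$\mu>2\gamma^2\tau_1$.
\end{condition}

For the original algorithm, $\mu=\lambda$, this says that
\begin{align}
\alpha<\left(1+\frac1{2\gamma^2}\right)\frac{\lambda}{1-\gamma^{-2}}.
\end{align}
Such an $\alpha$ exists whatever the other parameters are, and it affects the algorithm only through Inequality~\ref{N1}. Alternatively, one may keep any $\alpha$ and choose $\mu$ to fit.

A restriction of this kind is implicit in~\cite{regier}. The proof of Lemma~1 there applies Inequality~\ref{N1} at an arbitrary $y>-\tau_2\delta_k^2$, disregarding the cutoff $-\eta m_k'/2$. Taking $\mu\ge2\tau_2$ would justify that step. Condition~\ref{cond:mu} asks for less.

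\section{Convergence to a stationary point}\label{convergence}

The proof tracks the quantity
\begin{align}
\psi_k\triangleq\frac{r_k^{2+\theta}}{\delta_k^{\theta}},
\quad\text{where}\quad r_k\triangleq\min(\|\nabla\cL_k\|,1)
\end{align}
and $\theta>0$ is chosen below. The denominator makes $\psi_k$ shrink when the trust region expands. The exponents differ by two so that $\psi_k$ is of order $\delta_k^2$ when $r_k$ is of order $\delta_k$.

Two lemmas, proved after the theorem, feed the recursion. Lemma~\ref{lemma:radii} says that the squared radii have a finite expected sum. Lemma~\ref{lemma:expand} says that a radius much smaller than $r_k$ is more likely to grow than to shrink. Integrability is automatic, because $\|\omega_k-\omega_0\|\le k\delta_{\max}$ and $\gamma^{-k}\delta_0\le\delta_k\le\delta_{\max}$.

\begin{theorem}\label{theorem:main}
Under Conditions~\ref{cond:L}--\ref{cond:mu}, Algorithm~\ref{alg} satisfies $\E\sum_kr_k^2<\infty$. In particular,
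\begin{align}
\lim_{k\to\infty}\|\nabla\cL_k\|=0\quad\text{a.s.}
\end{align}
\end{theorem}

\begin{proof}
Let $\zeta\triangleq\zeta_0\zeta_1>1/2$, and define $\theta>0$ by $\gamma^\theta=\sqrt{\zeta/(1-\zeta)}$. Then
\begin{align}
\rho\triangleq\zeta\gamma^{-\theta}+(1-\zeta)\gamma^\theta=2\sqrt{\zeta(1-\zeta)}<1.
\end{align}
Fix $c>0$ so small that Lemma~\ref{lemma:expand} holds and $\beta\triangleq\rho(1+Lc)^{2+\theta}<1$. At every iteration, $r_{k+1}\le r_k+L\delta_k$ and $\delta_{k+1}\ge\delta_k/\gamma$.

If $\delta_k\le cr_k$, then $r_{k+1}\le(1+Lc)r_k$, and $\E[\delta_{k+1}^{-\theta}\mid\cM_k^-]\le\rho\delta_k^{-\theta}$ by Lemma~\ref{lemma:expand}. If $\delta_k>cr_k$, then $r_{k+1}\le(L+1/c)\delta_k$, so $\psi_{k+1}\le C\delta_k^2$ with $C\triangleq\gamma^\theta(L+1/c)^{2+\theta}$. In both cases,
\begin{align}
\E[\psi_{k+1}\mid\cM_k^-]\le\beta\psi_k+C\delta_k^2.\label{recursion}
\end{align}
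Taking expectations and summing gives, for every $n$,
\begin{align}
(1-\beta)\sum_{k=0}^n\E\psi_k\le\psi_0+C\sum_{k=0}^\infty\E\delta_k^2.
\end{align}
The right side is finite by Lemma~\ref{lemma:radii}. Now $r_k^2\le\psi_k$ if $r_k\ge\delta_k$, and $r_k^2\le\delta_k^2$ otherwise. Hence $\sum_kr_k^2$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero.
\end{proof}

\begin{lemma}\label{lemma:radii}
$\sum_k\E\delta_k^2<\infty$.
\end{lemma}

\begin{proof}
Let $b\triangleq\min(\mu/2,\tau_2-\tau_1)$, and let $\pi$ be the probability of acceptance given $\cM_k^+$. We claim that
\begin{align}
\pi\cL_k'\ge[\pi b-(1-\pi)\tau_1]\delta_k^2.\label{gain}
\end{align}
This is clear if $\cL_k'\ge b\delta_k^2$, or if the step is untested, so that $\pi=0$. Otherwise $\cL_k'<b\delta_k^2\le\min(\eta m_k'/2,\tau_2\delta_k^2)$, and Inequality~\ref{N1} applies at $y=-\cL_k'$. With Inequality~\ref{hoeffding}, it gives
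\begin{align}
\pi\le\exp\left\{-\frac{N_k(\eta m_k'-\cL_k')^2}{2\sigma_k^2}\right\}\le\frac{\tau_1\delta_k^2}{\tau_2\delta_k^2-\cL_k'}.
\end{align}
Thus $\pi\cL_k'\ge(\pi\tau_2-\tau_1)\delta_k^2$, and the claim follows from $\tau_2\ge b+\tau_1$.

By Condition~\ref{cond:mu} and Equation~\ref{taus}, $b>\gamma^2\tau_1$. Choose $a$ with $\gamma^2\tau_1<a(\gamma^2-1)<b$, and set $\phi_k\triangleq\cL_k-a\delta_k^2$. By Inequality~\ref{gain},
\begin{align}
\E[\phi_{k+1}-\phi_k\mid\cM_k^+]\ge\pi\left[b-a(\gamma^2-1)\right]\delta_k^2+(1-\pi)\left[a(1-\gamma^{-2})-\tau_1\right]\delta_k^2.
\end{align}
Both brackets are positive constants. If $\epsilon$ is the smaller, taking expectations and summing gives $\epsilon\sum_k\E\delta_k^2\le\sup\cL-\phi_0$.
\end{proof}

\begin{lemma}\label{lemma:expand}
For every sufficiently small constant $c>0$ and all $k$, on the event $\delta_k\le cr_k$,
\begin{align}
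\Prob(\delta_{k+1}=\gamma\delta_k\mid\cM_k^-)\ge\zeta_0\zeta_1.
\end{align}
\end{lemma}

\begin{proof}
Drop the index $k$ and write $G\triangleq\|\nabla\cL_k\|$, so that $0<\delta\le c\min(G,1)$. Each requirement on $c$ below involves only $L$ and the parameters. For small $c$ we have $\gamma\delta\le\delta_{\max}$ and $\delta\le\delta_k^-$. Then $\|H\|\le\kappa_H$, and $g$ is good with probability at least $\zeta_0$. It remains to show that, when $g$ is good, the step is accepted with probability at least $\zeta_1$ given $\cM_k^+$.

A good $g$ has $\|g\|\ge\nu_2\delta/c$. Compare $s$ with the feasible step $u\triangleq\delta g/\|g\|$. The quadratic term of the model has magnitude at most $\kappa_H\delta^2/2$ on the trust region, so
\begin{align}
\bigl|m'-\|g\|\delta\bigr|\le\kappa_H\delta^2/2
\quad\text{and}\quad
g^\intercal s\ge\|g\|\delta-\kappa_H\delta^2.
\end{align}
The first bound gives $m'\ge(\nu_2/c-\kappa_H/2)\delta^2$, so the step is tested if $c$ is small. The second gives
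\begin{align}
\|s-u\|^2\le2\delta^2-2u^\intercal s\le2\kappa_H\delta^3/\|g\|\le(2\kappa_Hc/\nu_2)\delta^2.
\end{align}
Since $g$ is good, $u^\intercal\nabla\cL_k-\eta\|g\|\delta\ge(\nu_1+\nu_3)G\delta$. Since $\nabla\cL$ is Lipschitz, it follows for small $c$ that
\begin{align}
\cL'-\eta m'
&\ge u^\intercal\nabla\cL_k-G\|s-u\|-L\delta^2/2-\eta\|g\|\delta-\eta\kappa_H\delta^2/2\\
&\ge\left[\nu_1+\nu_3-\sqrt{2\kappa_Hc/\nu_2}-(L+\eta\kappa_H)c/2\right]G\delta\ \ge\ \nu_1G\delta.
\end{align}
Rejection therefore requires $\cL'-\ell'>\nu_1G\delta$. By Inequalities~\ref{hoeffding} and~\ref{N2}, this has probability at most $1-\zeta_1$.
\end{proof}

\section{Counterexamples}

The proof of Theorem~\ref{theorem:main} is now complete. This section shows that neither correction can be omitted.

\subsection{The small-radius threshold}\label{circular}

Suppose the entry $\sqrt{\eta m_k'/\lambda}$ is restored to Equation~\ref{threshold}. Inequality~\ref{N2} is unaffected, because a tested step already has $\delta_k\le\sqrt{\eta m_k'/\lambda}$. But a model with $\eta m_k'<\lambda\delta_k^2$ is now exempt from Conditions~\ref{cond:g} and~\ref{cond:H}, and its step is rejected.

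The choice $g_k=0$, $H_k=0$ evades Condition~\ref{cond:g} in this way. The choice $g_k=\nabla\cL_k$, $H_k=-h_kI$ with $h_k$ large enough evades Condition~\ref{cond:H}, since $m_k'\le\|g_k\|^2/(2h_k)$. In either case the algorithm stays forever at its starting point, stationary or not.

\subsection{The range of the parameters}

Condition~\ref{cond:mu} is within a factor of two of the best possible.

\begin{proposition}\label{prop:sharp}
For any parameters in Table~\ref{params} with $\mu<\gamma^2\tau_1$, there are an objective, a starting state, models, and estimates satisfying Conditions~\ref{cond:L}--\ref{cond:l} such that, with positive probability, $\|\nabla\cL_k\|$ equals the same positive constant for all $k$.
\end{proposition}

That construction uses adversarial gradients and noise. The original algorithm can also fail on an ordinary ELBO, with exact gradients and its usual estimates of improvement.

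\begin{proposition}\label{prop:gauss}
Let the posterior be $\mathcal N(0,1)$ and let $q_\omega=\mathcal N(\omega,1)$. Run Algorithm~\ref{alg} with $\mu=\lambda$, exact gradients, the estimates $\ell_{ki}'=\hat\cL(\omega_k+s_k;e_{ki})-\hat\cL(\omega_k;e_{ki})$, and the smallest permitted $N_k$. There are parameters in Table~\ref{params} and uniformly bounded $H_k$ such that Conditions~\ref{cond:L}--\ref{cond:l} hold and, starting from $\omega_0=\delta_0=1$,
\begin{align}
\Prob(\nabla\cL_k\to0)=0.
\end{align}
\end{proposition}

Appendix~\ref{proofs} proves both propositions. Both also hold with the printed threshold, which only weakens the conditions.

\section{Conclusions}

Almost sure convergence of TrustVI follows from summing Inequality~\ref{recursion}. The same sum gives a rate: for $0<\epsilon\le1$, the expected number of iterations in the entire run with $\|\nabla\cL_k\|\ge\epsilon$ is at most $\epsilon^{-2}\E\sum_kr_k^2$. The guarantee holds for $\mu>2\gamma^2\tau_1$ and fails for $\mu<\gamma^2\tau_1$. We have not determined what happens in between.

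\appendix
\section{Additional proofs}\label{proofs}

In both examples, steps of very small value keep the radius from collapsing, while occasional harmful steps undo their progress.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Rescaling $\omega$ by $\delta_{\max}$ and $\cL$ by $\delta_{\max}^2$, we may assume $\delta_{\max}=1$. Take $D=1$ and $\delta_0=1$. For a large constant $w$, let $\cL$ satisfy Condition~\ref{cond:L} with $L\ge\gamma w$ and equal $w\omega$ for $\omega\le0$. Set
\begin{align}
A\triangleq\log\frac{\tau_2+w}{\tau_1},\qquad
t\triangleq2A(\tau_2+w)-w,\qquad
\pi\triangleq\frac1{1+e^A},\qquad
h\triangleq\frac{\mu}{\gamma^2w}.
\end{align}
As $w\to\infty$, we have $t\to\infty$ and $w\pi\to\tau_1>\mu/\gamma^2=wh$. So we can fix $w$ with $t\ge\mu$ and $h<\pi<\min(1/2,1/\gamma)$.

We specify the run while $\omega_k\le-1$. If it ever leaves this region, use exact gradients, $H_k=0$, and exact estimates from then on. Until then the radius will be $1$ or $1/\gamma$. Both exceed $\delta_k^-\le\nu_3/\gamma$, so Conditions~\ref{cond:g} and~\ref{cond:H} and Inequality~\ref{N2} impose nothing.

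\textit{Radius $1$.} Take $g_k=-t/\eta$ and $H_k=0$. Then $s_k=-1$, $\eta m_k'=t$, and $\cL_k'=-w$. Use the single observation
\begin{align}
\ell_k'=-w+(t+w)\frac{X-\pi}{1-\pi},
\end{align}
where $X$ is a fresh Bernoulli$(\pi)$ variable. The step is accepted exactly when $X=1$. The Kearns--Saul inequality~\cite{kearns,berend} states that $X-\pi$ is subgaussian with squared parameter $(1-2\pi)/(2\log\frac{1-\pi}{\pi})$. Since $1-2\pi\le(1-\pi)^2$, Condition~\ref{cond:l} holds with $\sigma_k^2=(t+w)^2/(2A)$. For $y>-\tau_2$, concavity of the logarithm gives
\begin{align}
\log\frac{\tau_2+y}{\tau_1}\le A+\frac{y-w}{\tau_2+w}=A\left(1+2\,\frac{y-w}{t+w}\right)\le A\left(\frac{t+y}{t+w}\right)^2=\frac{(t+y)^2}{2\sigma_k^2}.
\end{align}
Thus $N_k=1$ satisfies Inequality~\ref{N1}.

\textit{Radius $1/\gamma$.} Take $g_k=2w/\eta$, $H_k=-g_k/h$, and an exact estimate. Then $s_k=h$ and $\ell_k'=\eta m_k'=wh=\mu\delta_k^2$. The step is accepted, and the radius returns to $1$.

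Observed at the iterations with radius $1$, the iterate is a random walk that moves by $-1$ with probability $\pi$ and by $h$ otherwise. Its mean increment is negative, so its maximum is finite almost surely by the strong law of large numbers. For sufficiently negative $\omega_0$, it stays below $-1$ forever with positive probability. On that event $\nabla\cL_k=w$ for all $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Up to a constant, $\hat\cL(\omega;e)=-\omega^2/2-\omega e$ with $e$ standard normal. Hence $\cL(\omega)=-\omega^2/2$, $L=1$, $\ell_{ki}'=\cL_k'-s_ke_{ki}$, and $\sigma_k=|s_k|$. The exact gradient $g_k=-\omega_k$ is always good. For a constant $\kappa\ge7$ chosen below, take
\begin{align}
\eta=\tfrac14,\quad\gamma=2,\quad\alpha=4,\quad\delta_{\max}=1,\quad\kappa_H=\kappa,\quad\lambda=\frac1{400\kappa},
\end{align}
and any admissible values of the other parameters. Then $\tau_1=3-\lambda$ and $\tau_2=15$.

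Call iteration $k$ \emph{long} if $\delta_k\ge3|\omega_k|$ and \emph{short} otherwise. Set $H_k=0$ at long iterations and $H_k=-\kappa$ at short ones. The proposed step points toward the origin. Its length is $\delta_k$ in the first case and $\min(\delta_k,|\omega_k|/\kappa)$ in the second.

By induction, $\delta_k\le7|\omega_k|$ for all $k$. Indeed, rejection preserves this bound. An accepted long step has $|\omega_{k+1}|=\delta_k-|\omega_k|\ge2\delta_k/3\ge\delta_{k+1}/3$. An accepted short step has $|\omega_{k+1}|\ge(1-1/\kappa)|\omega_k|\ge6|\omega_k|/7$ and $\delta_{k+1}\le6|\omega_k|$. It follows that $m_k'\ge|\omega_k||s_k|/2\ge\delta_k^2/(98\kappa)$, so every step is tested.

\textit{Short iterations.} Here $\cL_k'\ge m_k'$, so rejection requires $\cL_k'-\ell_k'\ge\eta m_k'$. By Inequality~\ref{hoeffding} and Inequality~\ref{N1} at $y=0$, its probability is at most $\tau_1/\tau_2\le1/5$.

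\textit{Long iterations.} Here $\delta_k>|\omega_k|\ge\delta_k^-$, so only Inequality~\ref{N1} constrains $N_k$. Also $\eta m_k'\ge\delta_k^2/28$. Substituting $v=(\eta m_k'+y)/\delta_k^2>1/56$ and using $\delta_k\le1$, we find that the smallest sample size satisfies
\begin{align}
N_k\le\frac B{\delta_k^2},\quad\text{where}\quad B\triangleq1+\sup_{v>1/56}\frac{2\log(15+v)}{v^2}<\infty.
\end{align}
So $\ell_k'$ is normal with mean $m_k'-\delta_k^2/2$ and standard deviation at least $\delta_k^2/\sqrt B$. The step is accepted with probability at least $p_0\triangleq\Prob(e\ge\sqrt B/2)>0$, a number that does not depend on $\kappa$. Acceptance multiplies $|\omega_k|$ by a factor between $2$ and $6$.

Now fix $\kappa$ so large that $\log_2(1-1/\kappa)\ge-p_0/10$. The process
\begin{align}
V_k\triangleq\log_2|\omega_k|+\frac{p_0}2\log_2\delta_k
\end{align}
has bounded increments. Its conditional mean increment is at least $p_0-p_0/2$ at a long iteration. It is at least $-p_0/10+(p_0/2)(3/5)=p_0/5$ at a short iteration with $\delta_k\le1/2$.

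On the event $\omega_k\to0$ we have $\delta_k\to0$, so the conditional mean increments are eventually at least $p_0/5$. Averages of uniformly bounded martingale differences tend to zero almost surely, so $V_k\to+\infty$ almost surely on that event. But $\omega_k\to0$ forces $V_k\to-\infty$. The event therefore has probability zero.
\end{proof}

\end{document}
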